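\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\ZZ}{\mathbb{Z}}

\title{Maximally overlapping Schwarz smoothers act like shifted solves:\\ sharp block sizes for anisotropic diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study lexicographic multiplicative Schwarz smoothing on maximally overlapping $\ell\times m$ blocks, applied to standard finite-difference and bilinear finite-element discretizations of constant-coefficient anisotropic diffusion in two dimensions. For grid-aligned anisotropy of ratio $\epsilon$, Krzysik, Southworth and Philip showed that fixed $\ell\times1$ and $2\times2$ blocks stop smoothing as $\epsilon\to0$. We determine the distance of the smoothing factor $\mu$ from one, up to absolute constants, for every block size, anisotropy ratio and rotation angle. The key fact is that one sweep reduces the energy by an amount comparable to an exact solve with an explicitly shifted matrix. When the strong direction is the inner direction of the sweep, $1-\mu$ is of order $\min\{1,m\ell^2\epsilon\}$, and we find the exact leading coefficient with a remainder that is uniform in the block size. In that case length $\epsilon^{-1/2}$ is necessary and sufficient for one-row blocks, whereas square blocks need only side $\epsilon^{-1/3}$. For robustness at all angles simultaneously, squares of side $\epsilon^{-1/2}$ are necessary and sufficient. For grid-aligned problems on the unit square, with blocks truncated at the boundary, we prove matching two-sided bounds on the energy norm of the V-cycle, independent of the number of levels.
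\end{abstract}

\section{Introduction}

This paper concerns multigrid smoothers for the diffusion problem
\begin{equation}\label{eq:pde}
-\nabla\cdot\T\nabla u=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,
\end{equation}
where the constant symmetric tensor $\T$ has eigenvalues $1$ and $\epsilon\in(0,1]$, and its strong direction makes an angle $\theta$ with the $x$-axis. When $\epsilon$ is small, an error that oscillates only across the strong direction can have very little energy. Point relaxation then barely changes it, and a fully coarsened grid cannot represent it.

The classical cure in the grid-aligned case is line relaxation, for which uniform multigrid convergence is known; see Stevenson \cite{St} and Bramble and Zhang \cite{BZ}. Yu, Xu and Zikatanov \cite{YXZ} proved uniform two-level convergence on rotated triangular grids, using blocks that cross the whole domain. They also showed that point Gauss--Seidel on an aligned grid cannot do better than $1-\Oh(\epsilon+h^2)$. Relaxation on partial lines and planes was investigated for multiblock grids in \cite{JM,LDM}. Closed-form smoothing factors are available for lexicographic Gauss--Seidel \cite{HG} and for small additive Vanka patches \cite{GH}. Recent algebraic methods combine Schwarz smoothing with spectral coarse spaces \cite{SAWT,KSA}; the explicit smoother estimates in \cite{KSA} are for block Jacobi and additive Schwarz.

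The closest work is that of Krzysik, Southworth and Philip \cite{KSP}, who asked whether local overlapping blocks can replace lines under standard coarsening. They used the local Fourier analysis (LFA) of MacLachlan and Oosterlee \cite{MO} to study the smoothing factor $\mu_{\ell,m}$ of maximally overlapping $\ell\times m$ blocks. Their main theorem states, for $\theta=0$, fixed $\ell$, and under a smoothness assumption on the symbol, that
\begin{equation}\label{eq:KSP}
\mu_{\ell,1}=1-\ell(\ell+1)\epsilon+\Oh(\epsilon^2)\quad\text{(FD)},\qquad
\mu_{\ell,1}\ge1-\tfrac32\ell(\ell+1)\epsilon+\Oh(\epsilon^2)\quad\text{(FE)},
\end{equation}
for finite differences (FD) and bilinear finite elements (FE). They obtained similar lower bounds for $2\times2$ blocks and observed numerically that all of these bounds are attained. From \eqref{eq:KSP} they inferred that $\ell$ must grow like $\epsilon^{-1/2}$. The remainder in \eqref{eq:KSP} is not controlled as $\ell$ grows, and the sufficiency of this growth was left open. Larger square blocks, rotated anisotropy and multilevel convergence were examined numerically.

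We treat all block sizes and all angles together. Our main finding is that one lexicographic sweep reduces the energy as much as an exact solve with $A+\sigma I$ would, up to absolute constants, where $A$ is the discretization matrix and
\[
\sigma=\frac{\T_{11}}{m\ell^2}+\frac{\T_{22}}{m^2}.
\]
This holds on any finite set of grid points, provided blocks that cross the boundary are truncated and kept. Standard Schwarz estimates contain the number of blocks sharing a point, which here is $\ell m$. We avoid that loss by using the order of the sweep.

Three consequences follow. First, we obtain the order of $1-\mu_{\ell,m}$ for all $\ell,m,\epsilon,\theta$, and hence a necessary and sufficient condition for robustness. It confirms the exponent $1/2$ of \cite{KSP} for one-row blocks, but for square blocks at $\theta=0$ the exponent is $1/3$. Second, at $\theta=0$ we extend \eqref{eq:KSP} to an equality for all $\ell\times m$ blocks and both discretizations, with a uniform remainder. Third, for grid-aligned problems on the unit square, we determine the order of $1-\|E\|_A$ for the V-cycle error propagator $E$.

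Section~\ref{sec:prelim} describes the discretizations and the algorithms. Section~\ref{sec:smooth} states and discusses the smoothing results, and Section~\ref{sec:multi} the multilevel results. Section~\ref{sec:con} concludes. The proofs are collected in the appendices.

\section{Preliminaries}\label{sec:prelim}

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. For symmetric matrices this refers to their quadratic forms. From now on the constants in $\Oh(\cdot)$ are absolute as well. The Euclidean inner product and norm are $(\cdot,\cdot)$ and $\|\cdot\|$, and $\|v\|_X^2=(Xv,v)$. We abbreviate $A+\sigma I$ to $A+\sigma$.

\subsection{Model problems}

For $\epsilon\in(0,1]$ and $\theta\in[0,\pi/2]$ we have $\nabla\cdot\T\nabla u=\alpha u_{xx}+\beta u_{yy}+\gamma u_{xy}$, with
\[
\alpha=\cos^2\theta+\epsilon\sin^2\theta,\qquad
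\beta=\epsilon\cos^2\theta+\sin^2\theta,\qquad
\gamma=2(1-\epsilon)\cos\theta\sin\theta .
\]
We use the two stencils of \cite{KSP}, scaled so that they do not depend on the mesh size. With $k_i=2-2\cos\omega_i$, their symbols are
\begin{equation}\label{eq:symbol}
\wh A(\omega)=\alpha k_1+\beta k_2+\gamma\sin\omega_1\sin\omega_2-\zeta k_1k_2,\qquad
\zeta=\begin{cases}\gamma/4&\text{(FD)},\\ (\alpha+\beta)/6&\text{(FE)}.\end{cases}
\end{equation}
Both are stiffness matrices of $\int\nabla u\cdot\T\nabla v$. The FE stencil comes from bilinear elements, and the FD stencil from linear elements on squares cut from south-west to north-east. For a finite set $G\subset\ZZ^2$, the Dirichlet matrix $A$ is the principal submatrix of the stencil operator on $G$. It is symmetric positive definite. Vectors on $G$ are always extended by zero.

\subsection{Overlapping multiplicative Schwarz methods}\label{sec:schwarz}

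Let $B=\{1,\dots,\ell\}\times\{1,\dots,m\}$. The blocks are all the nonempty sets $(B+z)\cap G$ with $z\in\ZZ^2$. Thus blocks crossing the boundary are truncated, and each point of $G$ is updated exactly $\ell m$ times. The blocks are visited in lexicographic order $\preceq$, with the $x$-index running fastest. Each visit adds the correction, supported in the block, that makes the residual vanish on the block. We denote the error propagator of a complete sweep by $S$ and put
\begin{equation}\label{eq:sigma}
\sigma=\frac{\alpha}{m\ell^2}+\frac{\beta}{m^2}.
\end{equation}

\subsection{Geometric multigrid method}\label{sec:mg}

On the unit square we take $h=1/n$, where $n\ge4$ is a power of two, and $G=\{1,\dots,n-1\}^2$. The V-cycle has at least two levels. It uses full coarsening, bilinear interpolation $P$, Galerkin coarse matrices $P^\top AP$, and an exact solve on the coarsest level. On each other level it performs one sweep before and one after the coarse correction, with the same $\ell$ and $m$ throughout. Its error propagator is $E$.

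\section{Analysis of maximally overlapping Schwarz smoothing}\label{sec:smooth}

Section~\ref{sec:lfa} recalls the LFA quantities, and Section~\ref{sec:sweep} states the estimate for one sweep. Sections~\ref{sec:rot} and~\ref{sec:aligned} give the resulting smoothing factors.

\subsection{LFA basics}\label{sec:lfa}

Following \cite{MO,KSP}, consider the sweep on $\ZZ^2$ with initial residual $e^{\ii\omega\cdot x}$. The correction on $B+z$ is sought in the form $e^{\ii\omega\cdot z}u(\cdot-z)$ with $u\in\mathbb C^B$. Define $(T_z)_{x,x'}=A_{x,x'+z}$ and $\phi_x=e^{\ii\omega\cdot x}$ for $x,x'\in B$. The block equations become
\[
\mathcal M(\omega)u=\phi,\qquad \mathcal M(\omega)=\sum_{z\preceq0}e^{\ii\omega\cdot z}T_z .
\]
Since $T_z^\top=T_{-z}$ and $\sum_{z}e^{\ii\omega\cdot z}T_z=\wh A\phi\phi^*$, we have $\mathcal M+\mathcal M^*=T_0+\wh A\phi\phi^*$. This matrix is positive definite, so $u$ is unique and depends continuously on $\omega$. The corrections add up to $(\phi^*u)e^{\ii\omega\cdot x}$. The symbol $\wt s$ of $S$ therefore satisfies
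\begin{equation}\label{eq:s}
\wt s=1-\wh A\,\phi^*u,\qquad 1-|\wt s|^2=\wh A\,u^*T_0u .
\end{equation}
The second formula follows from $2\operatorname{Re}\phi^*u=u^*(\mathcal M+\mathcal M^*)u=u^*T_0u+\wh A|\phi^*u|^2$.

\begin{definition}[Smoothing factor and robustness]
A frequency $\omega\in[-\pi,\pi]^2$ is \emph{high} if $\max_i|\omega_i|\ge\pi/2$. The smoothing factor $\mu_{\ell,m}$ is the maximum of $|\wt s|$ over the high frequencies. A choice of block sizes $\ell(\epsilon),m(\epsilon)$ is \emph{$\epsilon$-robust} if $\sup_{0<\epsilon\le1}\mu_{\ell(\epsilon),m(\epsilon)}<1$.
\end{definition}

\subsection{One sweep on $\ell\times m$ subdomains}\label{sec:sweep}

\begin{theorem}[Equivalence with a shifted solve]\label{thm:sweep}
Let $\epsilon\in(0,1]$, $\theta\in[0,\pi/2]$ and $\ell,m\in\mathbb N$. Let $A$ be the FD matrix, the FE matrix, or a convex combination of the two, on any finite $G\subset\ZZ^2$. Then the sweep of Section~\ref{sec:schwarz} satisfies, for every $e$,
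\[
\|e\|_A^2-\|Se\|_A^2\asymp\|Ae\|_{(A+\sigma)^{-1}}^2,\qquad
\|e-Se\|_{A+\sigma}^2\lesssim\|e\|_A^2-\|Se\|_A^2 .
\]
\end{theorem}

\begin{proof}See Appendix~\ref{app:sweep}.\end{proof}

For comparison, the correction $(A+\sigma)^{-1}Ae$ lowers the energy by between one and two times $\|Ae\|^2_{(A+\sigma)^{-1}}$. The form of \eqref{eq:sigma} comes from a recursion. Suppose that a relaxation acts like a solve with shift $\eta$, and that it is applied on a window of $m$ rows moving north one row at a time. We show that the whole process then has shift $\eta/m+\beta/m^2$. An exact block solve has shift zero. Moving it east gives shift $\alpha/\ell^2$ on a strip, and moving the strip north gives $\sigma$.

\subsection{Rotated anisotropic diffusion results}\label{sec:rot}

Let $\delta_\theta$ be the distance from $\theta$ to $\{0,\pi/4,\pi/2\}$ in the FD case, and to $\{0,\pi/2\}$ in the FE case.

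\begin{theorem}[Smoothing factor for all parameters]\label{thm:mu}
For the FD and FE discretizations, and all $\epsilon\in(0,1]$, $\theta\in[0,\pi/2]$, $\ell,m\in\mathbb N$ and $\omega$,
\[
1-|\wt s(\omega)|^2\asymp\frac{\wh A(\omega)}{\wh A(\omega)+\sigma},\qquad
1-\mu_{\ell,m}\asymp\min\Big\{1,\frac{\epsilon+\delta_\theta^2}{\sigma}\Big\}.
\]
\end{theorem}

\begin{proof}See Appendix~\ref{app:mu}.\end{proof}

\begin{corollary}[$\epsilon$-robustness]\label{cor:robust}
A choice of block sizes is $\epsilon$-robust if and only if $\sigma/(\epsilon+\delta_\theta^2)$ stays bounded. In particular:
\begin{enumerate}
\item At $\theta=0$, we have $1-\mu_{\ell,m}\asymp\min\{1,m\ell^2\epsilon\}$. Hence $\ell\times1$ blocks are robust exactly when $\inf_\epsilon\ell\epsilon^{1/2}>0$, and $\ell\times\ell$ blocks exactly when $\inf_\epsilon\ell\epsilon^{1/3}>0$.
\item At $\theta=\pi/2$, we have $1-\mu_{\ell,m}\asymp\min\{1,m^2\epsilon\}$.
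\item For FD at $\theta=\pi/4$, we have $1-\mu_{\ell,m}\asymp\min\{1,m\ell^2\epsilon,m^2\epsilon\}$.
\item For square blocks, $\inf_\theta(1-\mu_{\ell,\ell})\asymp\min\{1,\ell^2\epsilon\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Insert the values of $\alpha$ and $\beta$ in Theorem~\ref{thm:mu}. For the last claim, use the second claim and the bound $\sigma\le2/\ell^2$.
\end{proof}

The difference between the first two claims is caused by the ordering. It is easiest to see for FD in the limit $\epsilon\to0$. At $\theta=0$ the rows decouple, and each row receives $m$ complete one-dimensional sweeps. At $\theta=\pi/2$ the columns decouple, and each column segment is solved $\ell$ times in succession, which achieves no more than solving it once.

A smaller diameter does not mean less work. At the threshold for $\theta=0$, square blocks update each unknown about $\epsilon^{-2/3}$ times, compared with $\epsilon^{-1/2}$ times for one-row blocks. Note also that the last claim includes FD at $\theta=\pi/4$, where alternating line smoothing is not robust \cite[Section~3.4]{KSP}.

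\subsection{Grid-aligned anisotropic diffusion results}\label{sec:aligned}

At $\theta=0$ the leading coefficient can be found exactly. Let $a_0=1$, $a_1=4$ and $a_{k+1}=4a_k-a_{k-1}$.

\begin{theorem}[Uniformly linearized smoothing factor]\label{thm:lin}
Let $\theta=0$. For all $\epsilon\in(0,1]$ and $\ell,m\in\mathbb N$,
\[
\big|\mu_{\ell,m}-\big(1-c_m\,\ell(\ell+1)\,\epsilon\big)\big|\lesssim(m\ell^2\epsilon)^2,
\]
where
\[
c_m=m\quad\text{\rm(FD)},\qquad
c_m=\frac{3m}2+\frac{3\,\big(a_{m-1}-\sin(m\pi/2)\big)}{4a_m}\quad\text{\rm(FE)}.
\]
\end{theorem}

\begin{proof}See Appendix~\ref{app:lin}.\end{proof}

For FE we have $c_1=3/2$, so the inequality in \eqref{eq:KSP} is an equality, as conjectured in \cite{KSP}. For $2\times2$ blocks the coefficient of $\epsilon$ is $12$ for FD and $6\cdot\frac{16}{5}=19.2$ for FE. The $2\times2$ lower bounds of \cite{KSP} are therefore equalities too. No smoothness assumption is needed.

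\section{Multilevel results}\label{sec:multi}

The next result concerns the actual solver, including its Dirichlet boundary conditions.

\begin{theorem}[V-cycle]\label{thm:V}
Let $\theta\in\{0,\pi/2\}$, $\epsilon\in(0,1]$ and $\ell,m\in\mathbb N$. For either discretization, the V-cycle of Section~\ref{sec:mg} satisfies
\[
1-\|E\|_A\asymp\min\Big\{1,\frac{\epsilon+h^2}{\sigma}\Big\},
\]
independently of the number of levels. At $\theta=0$ this reads $1-\|E\|_A\asymp\min\{1,m\ell^2(\epsilon+h^2)\}$.
\end{theorem}

The obstruction to fast convergence extends to other overlaps and orderings. It also shows that the treatment of the boundary matters.

\begin{proposition}[Other sweeps]\label{prop:other}
Let $\theta=0$, and replace the smoother on each level of the V-cycle by an arbitrary multiplicative Schwarz sweep with exact block solves.
\begin{enumerate}
\item Suppose that on the finest level each block lies within $\ell$ consecutive columns and each point is updated at most $\nu$ times per sweep. Then $1-\|E\|_A\lesssim\nu\ell^2(\epsilon+h^2)$.
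\item Suppose that $\ell,m\le n-1$, and that the finest level uses the sweep of Section~\ref{sec:schwarz} with the truncated blocks left out. Then $1-\|E\|_A\lesssim\ell^2(\epsilon+h^2)$, whatever the value of $m$.
\end{enumerate}
\end{proposition}

Both results are proved in Appendix~\ref{app:V}. The V-cycle experiments in \cite[Section~4]{KSP} show little difference between $\ell\times\ell$ and $\ell\times1$ blocks. The second claim offers a possible explanation, although we have not examined that implementation. Without truncated blocks the bottom row belongs to only one strip, and the factor $m$ is lost there.

\section{Conclusions}\label{sec:con}

For the two model discretizations, the single number $\sigma$ describes maximally overlapping lexicographic Schwarz smoothing up to absolute constants. It yields the block sizes that are necessary and sufficient for robust smoothing at each angle, and for robust V-cycles in the grid-aligned case. The required size depends on the shape of the blocks, the direction of the sweep, and the treatment of the boundary.

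We have not tried to optimize the constants in the two-sided estimates. We make no claim about multilevel convergence for rotated problems, where the coarse correction is a separate difficulty. Two-sided estimates for smaller overlaps and for variable coefficients would be natural next steps.

\appendix

\section{Derivation of the one-sweep estimate}\label{app:sweep}

Section~\ref{app:form} isolates the properties of $A$ that we use, and Section~\ref{app:aux} derives three auxiliary estimates from them. Section~\ref{app:main} proves the recursion for the shift.

\subsection{Problem formulation}\label{app:form}

Let a finite set $G$ be split into \emph{layers}, possibly empty, indexed by $y\in\ZZ$. Write $v(y)$ for the part of $v$ on layer $y$. Suppose that the symmetric positive definite matrix $A$ couples only equal or adjacent layers. Then
\[
A=L+Y+L^\top,
\]
where $Y$ is block diagonal and $L$ maps layer $y-1$ to layer $y$. We assume that, for some number $\beta>0$,
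\begin{gather}
|(Lu,v)|\le\tfrac12\|u\|_Y\|v\|_Y\quad\text{for all }u,v,\tag{H1}\label{H1}\\
\beta I\lesssim Y\lesssim A+\beta .\tag{H2}\label{H2}
\end{gather}

\begin{lemma}[The model problems]\label{lem:H}
The matrices of Theorem~\ref{thm:sweep} satisfy \eqref{H1} and \eqref{H2} when the layers are rows. They also do so when the layers are columns, with $\alpha$ in place of $\beta$.
\end{lemma}

\begin{proof}
Both properties pass to principal submatrices, so we work on $\ZZ^2$. By symmetry it suffices to treat rows. Write $\wh A=\wh Y(\omega_1)+2\operatorname{Re}\big(l(\omega_1)e^{-\ii\omega_2}\big)$, where $l(\omega_1)e^{-\ii\omega_2}$ is the symbol of $L$. Since $\wh A\ge0$ for every $\omega_2$, we have $|l|\le\wh Y/2$. Parseval's identity and the Cauchy--Schwarz inequality give \eqref{H1}.

Property \eqref{H2} is preserved by convex combinations, so consider FD and FE. The function $\wh Y=2\beta+(\alpha-2\zeta)k_1$ is affine in $k_1\in[0,4]$. At $k_1=4$ it equals $\frac83\alpha+\frac23\beta$ for FE. For FD it equals $4\alpha+2\beta-2\gamma$, which is at least $\beta$ because $2\gamma\le4\sqrt{\alpha\beta}\le4\alpha+\beta$. Thus $\wh Y\ge\frac23\beta$.

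For a finite-element function $v$, the triangle inequality gives $\alpha|v_x|^2\le2|\T^{1/2}\nabla v|^2+2\beta|v_y|^2$. For both element types the symbol of $\int|v_x|^2$ is at least $k_1/3$, and that of $\int|v_y|^2$ is at most $4$. Hence $\wh Y\le\alpha k_1+2\beta\le6\wh A+26\beta$.
\end{proof}

A \emph{relaxation} for $A$ is a linear map from a residual $r=Ae$ to a correction $d$. It lowers the energy by
\begin{equation}\label{eq:D}
\D=\|e\|_A^2-\|e-d\|_A^2=2(r,d)-\|d\|_A^2 .
\end{equation}

\begin{definition}[Shift]\label{def:shift}
A relaxation has \emph{shift} $\eta\ge0$, with constant $C_0>0$, if for all $r$
\[
\|d\|_{A+\eta}^2+\|r\|_{(A+\eta)^{-1}}^2\le C_0\D .
\]
\end{definition}

The exact solve has shift $0$ with constant $2$.

\subsection{Auxiliary results}\label{app:aux}

\begin{lemma}[Layer estimates]\label{lem:layer}
Assume \eqref{H1}. For $\kappa\in[0,1]$ and $\eta\ge0$, put $Z=Y+\eta$, $\wt A=A+\kappa^2Z$ and $\wt Y=Y+\kappa^2Z$.
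\begin{enumerate}
\item[(a)] If $v(y-1)=0$ or $v(y+1)=0$, then $\|v(y)\|_{\wt Y}^2\le2\|v\|_{\wt A}^2$.
\item[(b)] Suppose that $v(y)=0$ and that $\wt Av=0$ on layers $y+1,\dots,y+m-1$. Then the numbers $n_i=\|v(y+i)\|_{\wt Y}$ satisfy
\[
n_i\le\frac im\,n_m\quad(0\le i\le m),\qquad \kappa\sum_{i=1}^mn_i^2\le2n_m^2 .
\]
The same holds with the order of the layers reversed.
\item[(c)] $|((L^\top-L)u,v)|\le\sqrt2\,\|u\|_A\|v\|_Y$ for all $u,v$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $b_y=\|v(y)\|_{\wt Y}$. By \eqref{H1},
\[
\|v\|_{\wt A}^2\ge\sum_y(b_y^2-b_yb_{y-1})=\tfrac12\sum_y(b_y-b_{y-1})^2 .
\]

(b) Test $\wt Av=0$ with $v(y+i)$. Using \eqref{H1} and $\wt Y\ge(1+\kappa^2)Y$ gives
\[
2(1+\kappa^2)n_i\le n_{i-1}+n_{i+1}\qquad(0<i<m).
\]
This also holds when $n_i=0$, and in particular on empty layers. So $(n_i)$ is convex with $n_0=0$, which proves the first bound. For $\kappa>0$, the sequence $z_i=(1+\kappa)^{i-m}n_m$ satisfies the opposite inequality. The difference $n_i-z_i$ is nonpositive at $i=0$ and $i=m$, and it cannot have a positive interior maximum. Hence $n_i\le z_i$, and summing a geometric series gives the second bound.

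(c) By \eqref{H1}, $\|2Lu\|_{Y^{-1}}\le\|u\|_Y$. Therefore
\[
\|(Y+2L)u\|_{Y^{-1}}^2\le2\|u\|_Y^2+4(Lu,u)=2\|u\|_A^2 .
\]
The same bound holds for $L^\top$. Subtracting the two vectors gives $\|(L^\top-L)u\|_{Y^{-1}}\le\sqrt2\|u\|_A$.
\end{proof}

\subsection{Main result}\label{app:main}

\begin{lemma}[Sliding windows]\label{lem:slide}
Assume \eqref{H1} and \eqref{H2}, and let $W_j$ be the union of layers $j,\dots,j+m-1$. Suppose that each nonempty $W_j$ carries a relaxation for its principal submatrix, with shift $\eta$ and constant $C_0$. Apply these relaxations to the current residual in order of increasing $j$. The resulting relaxation for $A$ has shift
\[
\sigma=\frac\eta m+\frac\beta{m^2},
\]
with a constant depending only on $C_0$ and the constants in \eqref{H2}.
\end{lemma}

\begin{proof}
In this proof, implied constants may depend on $C_0$ and on those in \eqref{H2}. Let $r$ be the initial residual and $d_j$ the correction on $W_j$. Let $e_j$ and $r_j=Ae_j$ be the error and residual just after that correction, and let $\D_j$ be the energy it removes. Then $d=\sum d_j$ and $\D=\sum\D_j$. Since $r_j=r_{j-1}-Ad_j$, Definition~\ref{def:shift} gives
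\begin{equation}\label{eq:local}
\|d_j\|_{A+\eta}^2\lesssim\D_j,\qquad
|(r_j,v)|\lesssim\D_j^{1/2}\|v\|_{A+\eta}\quad\text{if }\operatorname{supp}v\subset W_j .
\end{equation}
We shall prove
\begin{equation}\label{eq:goals}
\sigma\|d\|^2\lesssim\D,\qquad\quad |(r,w)|\lesssim\D^{1/2}\|w\|_{A+\sigma}\quad\text{for all }w .
\end{equation}
These suffice. The second says that $\|r\|^2_{(A+\sigma)^{-1}}\lesssim\D$. Together with \eqref{eq:D}, the two give
\[
\|d\|_{A+\sigma}^2\le2(r,d)+\sigma\|d\|^2\lesssim\D^{1/2}\|d\|_{A+\sigma}+\D,
\]
and hence $\|d\|_{A+\sigma}^2\lesssim\D$.

\medskip\noindent\emph{Step 1: the total correction.}
Each layer lies in $m$ windows, so $\frac\eta m\|d\|^2\le\eta\sum\|d_j\|^2\lesssim\D$. This proves the first part of \eqref{eq:goals} if $\eta m\ge\beta$. Suppose that $\eta m<\beta$.

Let $\Pi_j$ and $\Pi_j'$ be the $A$-orthogonal projectors onto the vectors supported in $W_j$ and in $W_j\cap W_{j+1}$, respectively. Put
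\[
p_j=(\Pi_{j+1}-\Pi_j')e_j,\qquad q_j=(\Pi_j-\Pi_j')e_j .
\]
We have $d_j=\Pi_je_{j-1}-\Pi_je_j$ and $\D_j=\|\Pi_je_{j-1}\|_A^2-\|\Pi_je_j\|_A^2$. Summing and shifting the index gives
\begin{equation}\label{eq:pq}
d=\sum_j(p_j-q_j),\qquad \D=\sum_j\big(\|p_j\|_A^2-\|q_j\|_A^2\big).
\end{equation}
The vector $p_j$ is supported in $W_{j+1}$ and $q_j$ in $W_j$. Both $Ap_j$ and $Aq_j$ vanish on $W_j\cap W_{j+1}$. Lemma~\ref{lem:layer}(a),(b) with $\kappa=0$ therefore gives
\[
\|p_j\|_Y^2\le2m\|p_j\|_A^2,\qquad \|q_j\|_Y^2\le2m\|q_j\|_A^2 .
\]
In particular $\eta\|q_j\|^2\lesssim(\eta m/\beta)\|q_j\|_A^2\le\|q_j\|_A^2$. By \eqref{eq:local},
\[
\|q_j\|_A^2=(r_j,q_j)\lesssim\D_j^{1/2}\|q_j\|_A .
\]
Thus $\sum\|q_j\|_A^2\lesssim\D$, and then $\sum\|p_j\|_A^2\lesssim\D$ by \eqref{eq:pq}. Consequently
\[
\beta\|d\|^2\lesssim\|d\|_Y^2\le2m\sum_j\big(\|p_j\|_Y^2+\|q_j\|_Y^2\big)\lesssim m^2\D,
\]
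which completes the first part of \eqref{eq:goals}.

\medskip\noindent\emph{Step 2: splitting a test vector.}
Call $(t_j)_{j\in\ZZ}$ a family of \emph{tails} of $w$ if $t_j=0$ on layers $y<j$ and $t_j=w$ on layers $y\ge j+m-1$. Then $w_j=t_j-t_{j+1}$ is supported in $W_j$, and we have $\sum_jw_j=w$ and $\sum_{j\ge i}w_j=t_i$. Since $r=r_j+A\sum_{i\le j}d_i$,
\begin{equation}\label{eq:split}
(r,w)=\sum_j(r_j,w_j)+\sum_j(Ad_j,t_j).
\end{equation}
This is the usual splitting of subspace correction theory; compare \cite{XZ}. By \eqref{eq:local},
\begin{equation}\label{eq:first}
\Big|\sum_j(r_j,w_j)\Big|\lesssim\D^{1/2}\Big(\sum_j\|w_j\|_{A+\eta}^2\Big)^{1/2}.
\end{equation}

From now on fix $\kappa=\eta/(\eta+\beta)$, and take $Z,\wt A,\wt Y$ from Lemma~\ref{lem:layer}. Either $\eta\le\beta$ or $\kappa\ge\frac12$, so \eqref{H2} gives $\wt Y\gtrsim(\beta+\kappa^2\eta)I\gtrsim(\beta+\eta)I$. Using also $Y\le\wt Y\le2Z$ and $\kappa(\beta+\eta)=\eta$, we find
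\begin{equation}\label{eq:Z}
\wt Y\asymp Z,\qquad \eta I\lesssim\kappa\wt Y,\qquad \kappa Z\lesssim A+\eta .
\end{equation}
The last of these and \eqref{eq:local} imply
\begin{equation}\label{eq:dsum}
\sum_j\big(\|d_j\|_{\wt A}^2+\eta\|d_j\|^2+\kappa\|d_j\|_Z^2\big)\lesssim\D .
\end{equation}
We use two different families of tails.

\medskip\noindent\emph{Step 3: harmonic tails.}
Let $w$ be arbitrary. Determine $t_j$ on the remaining layers $j,\dots,j+m-2$ by requiring $\wt At_j=0$ there. Let $f_j$ and $g_j$ be the $\wt A$-orthogonal projections of $t_j$ and $t_{j+1}$ onto the vectors supported in $W_j$. Then $w_j=f_j-g_j$. The vector $t_j-f_j=t_{j+1}-g_j$ is $\wt A$-orthogonal to both $f_j$ and $g_j$. Hence
\begin{equation}\label{eq:tele}
\sum_j\big(\|f_j\|_{\wt A}^2-\|g_j\|_{\wt A}^2\big)=\sum_j\big(\|t_j\|_{\wt A}^2-\|t_{j+1}\|_{\wt A}^2\big)=\|w\|_{\wt A}^2 .
\end{equation}
Within $W_j$, the vector $\wt At_{j+1}$ can be nonzero only on layer $j$, where it equals $L^\top t_{j+1}(j+1)$. By \eqref{H1} and Lemma~\ref{lem:layer}(a),(b),
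\[
\|g_j\|_{\wt A}^2=(\wt At_{j+1},g_j)\le\tfrac12\|t_{j+1}(j+1)\|_{\wt Y}\|g_j(j)\|_{\wt Y}
\le\frac{1}{\sqrt2\,m}\|w(j+m)\|_{\wt Y}\|g_j\|_{\wt A}.
\]
Combining this with \eqref{eq:tele} gives
\[
\sum_j\big(\|f_j\|_{\wt A}^2+\|g_j\|_{\wt A}^2\big)\lesssim\mathcal N^2,\qquad
\mathcal N^2:=\|w\|_A^2+(\kappa^2+m^{-2})\|w\|_Z^2 .
\]
Next, $\wt Af_j=0$ on layers $j,\dots,j+m-2$, and $\wt Ag_j=0$ on layers $j+1,\dots,j+m-1$. So \eqref{eq:Z} and Lemma~\ref{lem:layer}(a),(b) give $\eta\|f_j\|^2\lesssim\kappa\|f_j\|_{\wt Y}^2\le4\|f_j\|_{\wt A}^2$, and likewise for $g_j$. Thus $\sum\|w_j\|_{A+\eta}^2\lesssim\mathcal N^2$, which controls \eqref{eq:first}.

For the second sum in \eqref{eq:split}, write
\[
(Ad_j,t_j)=(\wt Ad_j,f_j)-\kappa^2(Zd_j,t_j|_{W_j}).
\]
Lemma~\ref{lem:layer}(b) gives $\kappa\|t_j|_{W_j}\|_Z^2\lesssim\|w(j+m-1)\|_Z^2$. By \eqref{eq:dsum} and the Cauchy--Schwarz inequality,
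\[
\sum_j|(Ad_j,t_j)|\lesssim\D^{1/2}\big(\mathcal N+\kappa\|w\|_Z\big)\lesssim\D^{1/2}\mathcal N .
\]
Finally, $Z\lesssim A+\beta+\eta$ and $(\kappa^2+m^{-2})(\beta+\eta)\le\kappa\eta+\sigma$. We have proved
\begin{equation}\label{eq:harm}
|(r,w)|\lesssim\D^{1/2}\|w\|_{A+\sigma+\kappa\eta}.
\end{equation}

If $\kappa\le1/m$, then $\kappa\eta\le\sigma$ and the proof is finished. Otherwise, \eqref{eq:harm} proves the second part of \eqref{eq:goals} on the span of the eigenvectors of $A$ with eigenvalues above $\kappa\eta$. It remains to treat the complementary span, since the two are $(A+\sigma)$-orthogonal.

\medskip\noindent\emph{Step 4: smooth tails.}
Let $\kappa>1/m$, so that $\eta>0$, and let $w$ be a combination of eigenvectors with eigenvalues $\lambda\le\kappa\eta$. For these eigenvalues put
\[
\varrho(\lambda)=\frac\lambda\eta+\frac1m,\qquad\text{so that}\qquad \frac1m\le\varrho\le2\kappa\le2 .
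\]
Let $\chi(s)$ equal $1$ for $s\le0$, $\cos^2(\pi s/2)$ for $0\le s\le1$, and $0$ for $s\ge1$. For $p\in\ZZ$ define
\[
U_p=\chi\big(p\varrho(A)\big)w,\qquad V_p=U_p-U_{p+1},\qquad X_p=V_{p+1}-V_p .
\]
The first and second differences of $p\mapsto\chi(p\varrho)$ are $\Oh(\varrho)$ and $\Oh(\varrho^2)$, because $\chi$ and $\chi'$ are Lipschitz. Only $\Oh(1/\varrho)$ of them are nonzero, and the same count holds for the values $\chi(p\varrho)$ with $p\ge0$. We claim that
\begin{equation}\label{eq:mult}
\frac1\eta\sum_{p\ge0}\|AU_p\|^2+\sum_p\Big(\eta\|V_p\|^2+\frac1\kappa\|V_p\|_A^2+\frac1\kappa\|X_p\|_Y^2\Big)\lesssim\|w\|_{A+\sigma}^2 .
\end{equation}
To see this, use $Y\lesssim A+\beta$ and expand in eigenvectors. Up to constants, the four terms multiply each squared coefficient of $w$ by at most
\[
\frac{\lambda^2}{\eta\varrho}\le\lambda,\qquad
\eta\varrho=\lambda+\frac\eta m,\qquad
\frac{\lambda\varrho}\kappa\le2\lambda,\qquad
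\frac{(\lambda+\beta)\varrho^3}\kappa\le8\lambda+4\eta\varrho .
\]
The last bound uses $\beta\kappa\le\eta$. All four are $\Oh(\lambda+\sigma)$, which proves \eqref{eq:mult}.

Since $U_p=w$ for $p\le0$ and $U_p=0$ for $p\ge m$, we obtain tails of $w$ by setting
\[
t_j(y)=U_p(y),\qquad p=j+m-1-y .
\]
Then $w_j(y)=V_p(y)$. Summing over $(p,y)$ in place of $(j,y)$ gives $\sum_j\|w_j\|^2=\sum_p\|V_p\|^2$ and
\begin{align*}
\sum_j\|w_j\|_A^2&=\sum_p\big(\|V_p\|_Y^2+2(LV_{p+1},V_p)\big)\\
&=\sum_p\big(\|V_p\|_A^2-(LX_p,X_p)+((L^\top-L)V_p,X_p)\big).
\end{align*}
The second line uses the identity
\[
2(LV_{p+1},V_p)=(LV_p,V_p)+(LV_{p+1},V_{p+1})-(LX_p,X_p)+((L^\top-L)V_p,X_p).
\]
By \eqref{H1}, Lemma~\ref{lem:layer}(c) and \eqref{eq:mult}, we get $\sum\|w_j\|_{A+\eta}^2\lesssim\|w\|_{A+\sigma}^2$. This controls \eqref{eq:first}.

Reindex the corrections in the same way, setting $\Delta_p(y)=d_j(y)$ for $0\le p<m$. As $Y$ is block diagonal, \eqref{eq:dsum} gives
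\[
\sum_p\big(\eta\|\Delta_p\|^2+\kappa\|\Delta_p\|_Y^2\big)\lesssim\D .
\]
On layer $y$, the vector $At_j$ agrees with $LU_{p+1}+YU_p+L^\top U_{p-1}$. Therefore
\[
\sum_j(Ad_j,t_j)=\sum_{p=0}^{m-1}\big(\Delta_p,\;AU_p+(L^\top-L)V_p-L^\top X_{p-1}\big).
\]
By Lemma~\ref{lem:layer}(c) and \eqref{H1}, the modulus of the $p$th term is at most
\[
\|\Delta_p\|\,\|AU_p\|+\|\Delta_p\|_Y\big(\sqrt2\|V_p\|_A+\tfrac12\|X_{p-1}\|_Y\big).
\]
The Cauchy--Schwarz inequality and \eqref{eq:mult} bound the sum by a constant times $\D^{1/2}\|w\|_{A+\sigma}$. By \eqref{eq:split}, this completes the proof of \eqref{eq:goals}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sweep}]
Fix a strip consisting of $m$ consecutive rows of $G$. Apply Lemma~\ref{lem:slide} on this strip with columns as layers, windows of $\ell$ columns, and exact solves. By Lemma~\ref{lem:H}, the west-to-east sweep of the strip has shift $\alpha/\ell^2$ with an absolute constant.

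Now apply Lemma~\ref{lem:slide} on $G$ with rows as layers and these strip sweeps as the window relaxations. The complete sweep has the shift \eqref{eq:sigma}, again with an absolute constant. With $r=Ae$ and $d=e-Se$, this gives $\|d\|_{A+\sigma}^2+\|r\|_{(A+\sigma)^{-1}}^2\lesssim\D$. The remaining inequality follows from $\D\le2(r,d)\lesssim\|r\|_{(A+\sigma)^{-1}}\D^{1/2}$.
\end{proof}

\section{Derivations of the LFA results}

\subsection{Smoothing factor for all parameters}\label{app:mu}

\begin{proof}[Proof of Theorem~\ref{thm:mu}]
\emph{The symbol.} Fix all parameters. Let $\mathcal H$ be the space of square-summable families $(d_z)_{z\in\ZZ^2}$ with $d_z$ supported in $B+z$. The form
\[
\mathfrak m(d,d')=\sum_{z'\preceq z}(Ad_{z'},d'_z)
\]
is bounded on $\mathcal H$. It is coercive because $2\mathfrak m(d,d)=\sum\|d_z\|_A^2+\|\sum d_z\|_A^2$.

Take a finitely supported residual $r$, and consider the problem $\mathfrak m(d,d')=\sum_z(r,d'_z)$ for all $d'\in\mathcal H$. The block corrections of the sweep on a finite $G\supset\operatorname{supp}r$ form its Galerkin approximation among families supported in $G$. The energy they remove is $\sum\|d_z\|_A^2$. Let $G$ increase to $\ZZ^2$. By C\'ea's lemma the corrections converge in $\mathcal H$, and the Dirichlet solutions $(A+\sigma)^{-1}r$ converge to the solution on $\ZZ^2$. Passing to the limit in Theorem~\ref{thm:sweep} and using Parseval's identity gives
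\[
\int|\wh r|^2\,u^*T_0u\,\mathrm d\omega\asymp\int\frac{|\wh r|^2}{\wh A+\sigma}\,\mathrm d\omega .
\]
An inequality between real symmetric forms extends to complex vectors, so $\wh r$ may be any trigonometric polynomial. Concentrating $|\wh r|^2$ at a point gives $u^*T_0u\asymp(\wh A+\sigma)^{-1}$, by continuity. The first claim now follows from \eqref{eq:s}.

\medskip\noindent\emph{The high frequencies.} For the second claim it suffices to show that the minimum of $\wh A$ over high frequencies is of order $\epsilon+\delta_\theta^2$. We have $\wh A=(1-\epsilon)\wh A^0+\epsilon\wh A^1$, where $\wh A^0$ and $\wh A^1$ are the symbols at $\epsilon=0$ and $\epsilon=1$. At high frequencies $\wh A^1\asymp k_1+k_2\asymp1$. So we need $\min\wh A^0\asymp\delta_\theta^2$. Write $c=\cos\theta$ and $s=\sin\theta$.

For FD, $\wh A^0=|b_1z_1+b_2z_2+b_3z_3|^2$ with $(b_i)=(c-s,-c,s)$ and $(z_i)=(1,e^{-\ii\omega_1},e^{\ii\omega_2})$. At the frequencies $(\pi,\pi)$, $(\pi,0)$ and $(0,\pi)$ it takes the three values $4b_i^2$. The $b_i$ sum to zero, so after relabeling and a possible change of sign we have $b_1,b_2\ge0$ and $b_3=-b_1-b_2$. Then
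\[
\Big|\sum b_iz_i\Big|\ge-\operatorname{Re}\Big(\bar z_3\sum b_iz_i\Big)=\tfrac12b_1|z_1-z_3|^2+\tfrac12b_2|z_2-z_3|^2\ge\tfrac12\min_i|b_i| .
\]
The last step holds because, at a high frequency, two of the $z_i$ are at least $\sqrt2$ apart. Finally $\min|b_i|\asymp\delta_\theta$.

For FE, put $S_i=\sin(\omega_i/2)$ and $C_i=\cos(\omega_i/2)$. Then
\[
\wh A^0=4(cS_1C_2+sC_1S_2)^2+\tfrac43S_1^2S_2^2 .
\]
Its values at $(\pi,0)$ and $(0,\pi)$ are $4c^2$ and $4s^2$. If $|\omega_2|\ge\pi/2$, the second term gives $S_1^2\lesssim\wh A^0$, and the first then gives $s^2C_1^2\lesssim\wh A^0$. Hence $s^2\lesssim\wh A^0$. In the same way $c^2\lesssim\wh A^0$ if $|\omega_1|\ge\pi/2$. Since $\min\{c,s\}\asymp\delta_\theta$, the proof is complete.
\end{proof}

\subsection{Uniformly linearized smoothing factor}\label{app:lin}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
Put $\xi=m\ell^2\epsilon$ and $\tau=\ell(\ell+1)/2$. Since $0\le\mu_{\ell,m}\le1$ and $c_m\lesssim m$, we may assume that $\xi$ is below a small absolute constant. At $\theta=0$,
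\[
\wh A=k_1\wh M(\omega_2)+\epsilon\,\wh M(\omega_1)k_2,
\]
where $\wh M=1$ for FD and $\wh M(\omega)=(2+\cos\omega)/3$ for FE. Let $M$ and $K$ be the $m\times m$ Toeplitz matrices with symbols $\wh M(\omega)$ and $2-2\cos\omega$. Define
\[
\psi=(e^{\ii\omega_2y})_{y=1}^m,\qquad g(\omega_2)=\psi^*M^{-1}\psi\asymp m .
\]

\medskip\noindent\emph{Localization.} We have $\wh A(0,\pi/2)=2\epsilon$ and $\sigma\asymp1/(m\ell^2)$. By Theorem~\ref{thm:mu}, a high frequency that maximizes $|\wt s|$ satisfies $\wh A/(\wh A+\sigma)\lesssim\xi$. Hence $\wh A\lesssim\epsilon$ there, and so $\omega_1^2\lesssim\epsilon$. We consider only frequencies obeying this last bound.

\medskip\noindent\emph{The block correction.} On a strip of $m$ rows, $A$ is block tridiagonal by columns. Its off-diagonal blocks are $-H$ and its diagonal blocks are $2H+\epsilon K$, where $H=M$ for FD and $H=M-\epsilon K/6$ for FE.

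Let $u_1,\dots,u_\ell\in\mathbb C^m$ be the columns of the correction $u$ of Section~\ref{sec:lfa}, and let $u_0=0$. The residual on the strip vanishes in columns $0,\dots,\ell-1$ before this correction, and in columns $1,\dots,\ell$ after it. Thus
\[
u_{i+1}-2u_i+u_{i-1}=\epsilon H^{-1}Ku_i\quad(0<i<\ell),
\qquad\text{so}\qquad
u_i=iu_1+\epsilon\sum_{k<i}(i-k)H^{-1}Ku_k .
\]
Since $\ell^2\epsilon\le\xi$ is small, induction gives $\|u_i\|\le2i\|u_1\|$. It follows that $u_i=iu_1+\Oh(i\xi\|u_1\|)$. The corrections along this strip add up to $e^{\ii\omega_1x}v$, where $x$ is the column index and
\begin{equation}\label{eq:v}
v=\sum_{k=1}^\ell e^{-\ii\omega_1k}u_k=\tau\Big(u_1+\Oh\big((\ell|\omega_1|+\xi)\|u_1\|\big)\Big).
\end{equation}

We now compute in two ways the residual left in column $0$ of the strip once the strip has been swept. First, it equals $Hu_1$, because the later blocks of the strip lie in columns $2$ and beyond. Second, it equals the initial residual $\psi$ minus the effects of this strip and the $m$ strips preceding it. On functions of the form $e^{\ii\omega_1x}f(y)$, the stencil acts on $f$ with norm $\Oh(k_1+\epsilon)=\Oh(\epsilon)$. Hence
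\[
Hu_1=\psi+\Oh(m\epsilon\|v\|)=\psi+\Oh(\xi\|u_1\|),
\]
and so $u_1=M^{-1}\psi+\Oh(\xi\|\psi\|)$. With \eqref{eq:v}, this gives
\[
\phi^*u=\psi^*v=\tau g(\omega_2)\big(1+\Oh(\ell|\omega_1|+\xi)\big).
\]

\medskip\noindent\emph{Minimization in $\omega_1$.} We have $\wh A\phi^*u=\Oh(\xi)$ and $\wh A=k_1\wh M(\omega_2)+\epsilon k_2+\Oh(\epsilon^2)$. Therefore \eqref{eq:s} yields
\[
1-|\wt s|=\tau g(\omega_2)\big[\epsilon k_2+k_1\wh M(\omega_2)+\Oh(\epsilon\ell|\omega_1|)\big]+\Oh(\xi^2).
\]
The last two terms in the bracket vanish at $\omega_1=0$. Since $k_1\wh M(\omega_2)\gtrsim\omega_1^2$, their sum is always at least $-C\epsilon^2\ell^2$. Moreover $\tau g\,\epsilon^2\ell^2\lesssim\xi^2$. As $g$ is even, we conclude that
\[
1-\mu_{\ell,m}=\ell(\ell+1)\,\epsilon\min_{\pi/2\le\omega_2\le\pi}(1-\cos\omega_2)g(\omega_2)+\Oh(\xi^2).
\]

\medskip\noindent\emph{Minimization in $\omega_2$.} For FD we have $g=m$, and the minimum is $m$. For FE with $m=1$ we have $g=3/2$, and the minimum is $3/2$. Consider FE with $m\ge2$.

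Let $b\in\mathbb C^m$ have first entry $1$, last entry $e^{\ii(m+1)\omega_2}$, and zeros elsewhere. Then $\wh M\psi=M\psi+b/6$ and $\psi^*b=2\cos\omega_2$, with $\wh M=\wh M(\omega_2)$. Hence
\[
\wh M^2g=m\wh M+\tfrac13\cos\omega_2+\tfrac1{36}b^*M^{-1}b .
\]
The leading principal minors of $6M$ are $a_1,\dots,a_m$. By Cramer's rule, $(M^{-1})_{11}=(M^{-1})_{mm}=6a_{m-1}/a_m$ and $(M^{-1})_{1m}=6(-1)^{m+1}/a_m$. With $t=-\cos\omega_2\in[0,1]$ we obtain
\[
g=\frac{3F(t)}{(2-t)^2},\qquad
F(t)=2m-(m+1)t+\frac{a_{m-1}+\cos\big((m+1)\arccos t\big)}{a_m}.
\]
Now $|\arccos t-\pi/2|\le\pi t/2$, $a_m\ge15$, and $F(0)\ge2m\ge\frac43(m+1)$. Therefore
\[
F(t)\ge F(0)-(m+1)\big(1+\tfrac\pi{30}\big)t\ge F(0)\big(1-\tfrac78t\big).
\]
Since $(1+t)(1-\frac78t)-(1-\frac t2)^2=\frac98t(1-t)\ge0$, the function $(1+t)g$ is smallest at $t=0$. Its value there is $\frac34F(0)=c_m$.
\end{proof}

\section{Derivations of the multilevel results}\label{app:V}

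\subsection{Auxiliary results}

Let $\theta\in\{0,\pi/2\}$. The bilinear spaces are nested, so Galerkin coarsening reproduces the FE stencil. By \eqref{eq:symbol}, the FD matrix differs from the FE matrix by a multiple of $K\otimes K$, where $K=\operatorname{tridiag}(-1,2,-1)$. One-dimensional Galerkin coarsening sends $K$ to $K/2$, so this difference is divided by four on each level. Every level therefore carries a convex combination of the two stencils, and Theorem~\ref{thm:sweep} applies there with the same $\sigma$.

On a given level, let $\Pi$ be the $A$-orthogonal projector onto the range of $P$. The following type of approximation property is classical \cite{St,BZ}. We include a proof that covers our Galerkin matrices.

\begin{lemma}[Approximation property]\label{lem:approx}
On every level other than the coarsest, $\Pi w=0$ implies $(\epsilon+h^2)\|w\|^2\lesssim\|w\|_A^2$.
\end{lemma}

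\begin{proof}
By symmetry take $\theta=0$. The discrete sine modes are orthogonal eigenvectors of equal norm. Their eigenvalues are of order $S_1^2+\epsilon S_2^2$, where $S_i=\sin(\omega_i/2)$ and $C_i=\cos(\omega_i/2)$. All eigenvalues are $\gtrsim h^2$, and those of the high modes are $\gtrsim\epsilon$. It remains to bound the low coefficients of $w$ by the high ones.

For $\omega\in(0,\pi/2)^2$, the coarse mode with frequency $2\omega$ interpolates to a combination of the four fine modes
\[
(\omega_1,\omega_2),\quad(\pi-\omega_1,\omega_2),\quad(\omega_1,\pi-\omega_2),\quad(\pi-\omega_1,\pi-\omega_2).
\]
The weights $p_0,\dots,p_3$ are $C_1^2C_2^2$, $-S_1^2C_2^2$, $-C_1^2S_2^2$ and $S_1^2S_2^2$. Let $\lambda_i$ and $w_i$ be the corresponding eigenvalues and coefficients of $w$. The condition $\Pi w=0$ gives $\sum p_i\lambda_iw_i=0$. We have $p_0\ge1/4$ and
\[
|p_1|\lambda_1+|p_3|\lambda_3\lesssim S_1^2\lesssim\lambda_0,\qquad
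|p_2|\lambda_2\lesssim S_2^2(S_1^2+\epsilon)\lesssim\lambda_0 .
\]
Hence $w_0^2\lesssim w_1^2+w_2^2+w_3^2$. Summing over these disjoint groups of modes proves the lemma.
\end{proof}

The next lemma uses a test vector concentrated near one grid line, as in the lower bound for point smoothers in \cite{YXZ}.

\begin{lemma}[A slowly reduced error]\label{lem:slow}
Let $\theta=0$, and let the V-cycle use any multiplicative Schwarz sweeps with exact block solves. Suppose that on the finest level, for every input, the first two rows of the correction satisfy $\|d(1)\|^2+\|d(2)\|^2\le\Gamma\D$. Then
\[
1-\|E\|_A\lesssim\Gamma(\epsilon+h^2).
\]
The same holds for $\theta=\pi/2$ with columns in place of rows.
\end{lemma}

\begin{proof}
Let $r$ equal $2\sin(\pi ih)$ at the points $(i,1)$, $-\sin(\pi ih)$ at the points $(i,2)$, and zero elsewhere. Then $P^\top r=0$, so $e=A^{-1}r$ satisfies $\Pi e=0$. Rescale so that $\|e\|_A=1$. Only sine modes with $\omega_1=\pi h$ occur in $r$, and hence $\|r\|^2\lesssim\epsilon+h^2$. Put $t=\Gamma(\epsilon+h^2)$. By \eqref{eq:D},
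\[
\D+\|d\|_A^2=2(r,d)\lesssim(t\D)^{1/2},\qquad\text{so}\qquad\D+\|d\|_A^2\lesssim t .
\]
The coarse correction changes only the component $\Pi(e-d)=-\Pi d$, and it does not increase the norm of that component. It therefore removes at most $\|d\|_A^2$ of the energy, and it leaves an error $v$ with $\|v-e\|_A\le3\|d\|_A$.

As a function of the input error, $\D^{1/2}$ is a seminorm bounded by $\|\cdot\|_A$. The final sweep thus removes at most $(\D^{1/2}+3\|d\|_A)^2\lesssim t$ of the energy. Adding the three losses gives $1-\|Ee\|_A^2\lesssim t$.
\end{proof}

\subsection{Main results}

\begin{proof}[Proof of Theorem~\ref{thm:V}]
By Theorem~\ref{thm:sweep}, Lemma~\ref{lem:slow} applies with $\Gamma\lesssim1/\sigma$. This bounds $1-\|E\|_A$ from above.

For the opposite bound we use McCormick's induction \cite{Mc}. On any level other than the coarsest, let $w=(I-\Pi)Se$ and $\D=\|e\|_A^2-\|Se\|_A^2$. By Theorem~\ref{thm:sweep},
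\[
\|w\|_A^2=(Ae,w)-(A(e-Se),w)\lesssim\D^{1/2}\|w\|_{A+\sigma}.
\]
Lemma~\ref{lem:approx} then gives $\|w\|_A^2\le\Lambda\D$, where $\Lambda=C\big(1+\sigma/(\epsilon+h^2)\big)$ and $C$ is absolute.

Put $\rho^2=\Lambda/(1+\Lambda)$. Suppose that the cycle on the next coarser level has norm at most $\rho$, as the exact solve does. The final sweep does not increase the energy, so the cycle on the present level satisfies
\begin{align*}
\|Ee\|_A^2&\le\|w\|_A^2+\rho^2\|\Pi Se\|_A^2=(1-\rho^2)\|w\|_A^2+\rho^2\|Se\|_A^2\\
&\le\rho^2\D+\rho^2\|Se\|_A^2=\rho^2\|e\|_A^2 .
\end{align*}
By induction, $1-\|E\|_A\ge1/(2+2\Lambda)$ on the finest level. This is the required bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:other}]
For the first claim, let $d_z$ be the block corrections, so that $\D=\sum\|d_z\|_A^2$. Since $\wh A\ge k_1/3$, the one-dimensional Friedrichs inequality on each row gives $\|d_z\|^2\lesssim\ell^2\|d_z\|_A^2$. Thus $\|d\|^2\le\nu\sum\|d_z\|^2\lesssim\nu\ell^2\D$, and Lemma~\ref{lem:slow} applies.

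For the second claim, consider a strip of $m$ full rows. Its truncated blocks at the west and east ends are contained in its first and last full blocks. Omitting them does not change the sweep of the strip, because the corresponding projectors are nested. By the proof of Theorem~\ref{thm:sweep}, the correction $d_j$ from strip $j$ therefore satisfies $\|d_j\|^2\lesssim\ell^2\D_j$. At most two of the retained strips meet the first two rows. Hence Lemma~\ref{lem:slow} applies with $\Gamma\lesssim\ell^2$.
\end{proof}

\end{document}
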